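# Identification of Homophily from Overlap in Nonseparable Index Models of Link Formation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a single large network whose links form independently given individual types, with probability $H(w(X_i,X_j);A_i,A_j)$. The function $H$ is unknown and strictly increasing in the homophily index $w$. The unobserved type $A_i$ may have any dimension and enter in any measurable way. It is restricted only by overlap: in some unknown positive fraction of the population, $X_i$ is independent of $A_i$. We show that two indexes can generate the same data if and only if they are the payoffs of an ordinal potential game. In particular, a continuous nonparametric homophily function that vanishes on the diagonal is point identified once the index also contains a linear distance in one covariate with full support. For a linear index of absolute differences with one continuous covariate, and under a slope condition, solving zero-sum games on the adjacency matrix estimates the coefficient ratios at rate $d^{-1/2}$, where $d$ is the order of the average degree. The rate does not depend on the dimension of $A_i$, and for a binary covariate it is minimax up to powers of $\log n$. We also treat bounded degrees, and the additive model with unknown coupling function and shock distribution.

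## 1 Introduction

People who share an observable trait are often more likely to be linked. The trait itself may matter, or it may be correlated with unobserved tastes and circumstances that bring people together. Policies that change observable traits have different effects in the two cases, so an econometric model of link formation has to tell them apart.

Graham (2017) does so with additive fixed effects and logistic shocks. Gao (2020) shows that

$$D_{ij}=\mathbf 1\{w(X_i,X_j)+A_i+A_j\ge U_{ij}\},\qquad U_{ij}\sim F, \tag{1}$$

is identified up to normalization with both $w$ and $F$ unknown. His argument starts by ranking individuals by popularity, so it needs the unobservable to be a scalar that raises every linking probability. This excludes homophily on unobservables.

This paper considers the model

$$\mathbb P(D_{ij}=1\mid X,A)=H\big(w(X_i,X_j);A_i,A_j\big), \tag{2}$$

where $H$ is unknown and strictly increasing in its first argument. We assume no dimension, order, smoothness or rank for the unobservables. The model contains latent communities, latent positions, bilateral consent, individual sensitivities to $w$, and shock distributions that vary with $(A_i,A_j)$. Our substantive assumption is overlap: there is a subpopulation in which $X_i$ is independent of $A_i$. The econometrician does not know who belongs to it.

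Our first result solves the identification problem for (2). Two indexes $w$ and $\tilde w$ can generate the same data exactly when the two-player game with payoffs $(\tilde w,w)$ has an ordinal potential (Theorem 1). This criterion involves neither $H$ nor the unobservables. For continuous indexes and under support conditions, it shows that homophily cannot be mistaken for heterophily, and that two large nonparametric classes are identified (Corollary 1).

Our second result uses the hidden subpopulation without locating it. We give each link a positive or negative weight that depends on the observables, and treat the resulting symmetric matrix as a zero-sum game. Either player could choose the hidden subpopulation as a mixed strategy. The value of the game is therefore a weighted average of effects that hold the unobservables fixed (Theorem 2). For a linear index of absolute differences, and under a slope condition, this gives a linear programming estimator whose rate is free of the latent dimension (Theorem 3).

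We then return to three matters raised by Gao (2020), whose sections we cite from the May 2018 version.

- For $H=F(w+\phi(A_i,A_j))$ with $F$ and $\phi$ unknown, his Section 5.2 outlines an approach but states no theorem. We find the sharp identified set under overlap and a full-support condition.
- His Appendix C.4 asks whether periodic homogeneity and periodic translatability are the only obstacles to point identification when $\phi$ is known. Under the same conditions they are, up to centering, if the values of $w$ do not lie in a lattice.
- His Section 5.4 requires a diverging average degree. In our parametric setting, with a known meeting probability, degree $n^{-o(1)}$ suffices for consistency.

The two closest papers are Gao, Li and Xu (2023) and Zeleneev (2026). The former studies (2) with a linear index, a scalar $A_i$, and $H$ increasing in $A_i$. The latter allows latent types of unspecified dimension, but in the separable form $F(w+\phi)$ with $F$ known and $\phi$ weakly smooth, and proceeds by matching individuals of similar type. We drop both sets of restrictions and match no one. Our assumptions do not nest theirs, because we require overlap. Kitamura and Laage (2024) treat a nonseparable model with discrete types, and Johnsson and Moon (2021) use a scalar version of (2) to build a control function. Comparisons within tetrads appear in Graham (2017), Toth (2017), Candelaria (2020) and Gao, Li and Xu (2023).

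Several ingredients come from other fields. Ordinal potentials are due to Monderer and Shapley (1996). Weighting both sides of a data matrix, so that either set of weights can remove the bias, is an idea behind synthetic difference-in-differences (Arkhangelsky et al., 2021). Optimization over bounded unknown weights is used in sensitivity analysis (Tan, 2006). Juodis and Weidner (2026) obtain weighted-average interpretations for panel estimators with two-way heterogeneity. Technical tools are credited where they are used.

Section 2 gives the model and the main results. Section 3 describes observational equivalence, and Section 4 contains the main proofs. Section 5 presents the extensions and Section 6 concludes. Two longer arguments are in the Appendix.

## 2 Basic Model and Main Results

### 2.1 Model Specification

We observe $X_i$ and the undirected links $D_{ij}$ among $n$ individuals, with

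$$\mathbb P(D_{ij}=1\mid \xi_1,\dots,\xi_n)=p_nP(\xi_i,\xi_j),$$

where:

- $\xi_i=(X_i,A_i)$ has law $\mu$.
- $X_i$ lies in a Borel subset $\mathcal X$ of a Euclidean space.
- $A_i$ is unobserved and lies in an unknown standard Borel space $\mathcal A$.
- $P$ is an unknown symmetric measurable function with values in $[0,1]$.
- $p_n\in(0,1]$ is a meeting probability, and $d_n:=np_n$. Dense networks have $p_n=1$.

Fix a probability measure $\nu$ on $\mathcal X$ with respect to which $X_i$ has a density.

**Assumption 1** (Random Sampling). *The $\xi_i$ are i.i.d., and the links $D_{ij}$, $i<j$, are independent given the types.*

**Assumption 2** (Monotone Index). *$P((x,a),(y,a'))=H(w(x,y);a,a')$. Here $w$ is symmetric and measurable, and $H:\mathbb R\times\mathcal A^2\to[0,1]$ is measurable, symmetric in $(a,a')$, and strictly increasing in its first argument.*

**Assumption 3** (Overlap). *$\mu\ge\epsilon\,(\nu\otimes G)$ for some $\epsilon>0$ and some probability measure $G$ on $\mathcal A$.*

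We call $(\mathcal A,\mu,w,H)$ a *structure*. Two structures are *observationally equivalent* if, with $p_n=1$, they give the same law of the data for every $n$. They then do so for every $p_n$.

**Discussion of Assumptions**

Assumption 1 rules out link externalities. Assumption 2 restricts only the way the observables enter.

Assumption 3 asks that the conditional laws of $A_i$ given $X_i$ share a component. In the rest of the population, $A_i$ may even determine $X_i$. The assumption holds, for a suitable $\nu$ with full support, whenever $(X_i,A_i)$ has a positive continuous Lebesgue density. If it is credible only on part of the covariate space, the other individuals can be dropped.

Some such assumption is needed. Without it, one could absorb $X_i$ into $A_i$ and replace $H(t;\cdot)$ by $H(t-\tilde w+w;\cdot)$. Every index $\tilde w$ would then fit the data.

### 2.2 Nonparametric Homophily Setting

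**Definition 1** (Ordinal Potential). The pair $(w,\tilde w)$ *admits an ordinal potential* if there are measurable functions $\alpha,\tilde\alpha:\mathbb R\times\mathcal X\to\mathbb R$, strictly increasing in their first arguments, such that

$$\Pi(x,y):=\alpha\big(w(x,y),x\big)=\tilde\alpha\big(\tilde w(x,y),y\big)\qquad\text{for }\nu\otimes\nu\text{-a.e. }(x,y). \tag{3}$$

To interpret this, let one player choose $x$ and receive $\tilde w(x,y)$, while another chooses $y$ and receives $w(x,y)$. The single function $\Pi$ ranks the unilateral deviations of both. For finite $\mathcal X$ this is the definition of Monderer and Shapley (1996), and it can be checked by searching for weak improvement cycles (Voorneveld and Norde, 1997).

**Theorem 1 (Characterization of Identification).** *Let $w$ and $\tilde w$ be symmetric and measurable. There exist two observationally equivalent structures that satisfy Assumptions 1–3 and have indexes $w$ and $\tilde w$ if and only if $(w,\tilde w)$ admits an ordinal potential.*

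Thus a class of indexes is identified at every structure exactly when no two distinct members admit an ordinal potential. At a particular structure, the data may exclude more.

**Corollary 1 (Nonparametric Identification).** *Suppose $\nu$ has full support in $\mathcal X$. Let $w,\tilde w$ be continuous indexes of observationally equivalent structures satisfying Assumptions 1–3.*

*(i) If both vanish on the diagonal, then $w(x,y)\tilde w(x,y)\ge0$ for all $x,y$.*

*(ii) Let $\mathcal X=\mathbb R\times\mathcal S$ and*

$$w\big((z,s),(z',s')\big)=\omega(s,s')-|z-z'|,\qquad \omega(s,s)=0,$$

*and let $\tilde w$ have the same form with $\tilde\omega$. Then $\tilde\omega=\omega$.*

*(iii) Let $\mathcal X=\mathbb R^k$, $w(x,y)=\omega(x-y)$ and $\tilde w(x,y)=\tilde\omega(x-y)$. Then $\tilde\omega$ is a strictly increasing transformation of $\omega$.*

In (ii), $\omega$ is as general as the homophily function in Gao (2020), and $s$ may be discrete or continuous. Vanishing on the diagonal is not enough by itself. For any positive function $u$, the indexes $w$ and $u(x)u(y)w(x,y)$ admit the potential $u(x)w(x,y)$.

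### 2.3 Homophily Effects as the Value of a Game

This subsection does not use Assumption 2.

**Definition 2** (Comparison). A *comparison* is a random triple $(X^\circ,Y^+,Y^-)$ in $\mathcal X^3$, chosen by the econometrician, such that $(X^\circ,Y^+)$ and $(X^\circ,Y^-)$ have symmetric densities $K^+,K^-\le B$ with respect to $\nu\otimes\nu$.

Write $K=K^+-K^-$, and let $m\le B$ be the density of $X^\circ$. Let $A^\circ\sim G$ be independent of the triple. The effect of the comparison on an individual of type $(x,a)$ is

$$\tau(x,a)=\mathbb E\big[P((x,a),(Y^+,A^\circ))-P((x,a),(Y^-,A^\circ))\mid X^\circ=x\big].$$

It is the change in the linking probability when the partner's observables move from $Y^-$ to $Y^+$ and all unobservables stay fixed.

Let $\Gamma=2/\epsilon$, where $\epsilon$ is any constant for which Assumption 3 holds. Define

$$\mathcal G=\Big\{g:\ 0\le g\le\Gamma,\ \int gm\,d\mu=1\Big\},\qquad Tg(\xi)=\int K(x,x')P(\xi,\xi')g(\xi')\,\mu(d\xi'),$$

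$$v=\sup_{g\in\mathcal G}\inf_{f\in\mathcal G}\langle f,Tg\rangle_{L^2(\mu)}.$$

The sample counterparts are $\mathcal G_n=\{g\in[0,\Gamma]^n:n^{-1}\sum_ig_im(X_i)=1\}$ and

$$\hat v=\max_{g\in\mathcal G_n}\min_{f\in\mathcal G_n}\frac1{n^2}\sum_{i\ne j}f_i\,K(X_i,X_j)D_{ij}\,g_j,$$

with $\hat v=0$ if $\mathcal G_n$ is empty. Computing $\hat v$ is a linear program.

**Theorem 2 (The Value Is an Average Effect).** *Let Assumptions 1 and 3 hold.*

*(i) Given the comparison and $\epsilon$, the value $v$ is identified. Moreover, $v=\int fm\tau\,d\mu$ for some $f\in\mathcal G$.*

*(ii) For $t\in(0,1]$, with probability at least $1-68B^3/(\epsilon^3d_nt^2)$ there is an $f\in\mathcal G_n$ such that*

$$\Big|\frac{\hat v}{p_n}-\frac1n\sum_if_i\,m(X_i)\,\tau(\xi_i)\Big|\le t.$$

For example, let $\mathcal X=\{0,1\}$ with $\nu$ and $X^\circ$ uniform, $Y^+=X^\circ$ and $Y^-=1-X^\circ$. The payoff is $2$ for a link within a group and $-2$ for a link across groups. If group membership has no effect of its own, then $v=0$, however strongly the unobservables segregate the network. If it has the same effect $\tau$ on everyone, then $v=\tau$.

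### 2.4 Parametric Homophily Setting

Let $\mathcal X=[0,1]\times\mathcal X_2\times\dots\times\mathcal X_k$, where each $\mathcal X_r$ is $[0,1]$ or $\{0,1\}$, and let $\nu$ be uniform. Suppose

$$w(x,y)=-|x_1-y_1|-\sum_{r=2}^k\beta_r|x_r-y_r|,\qquad|\beta_r|\le\bar b, \tag{4}$$

for a known $\bar b\in(0,1)$. The bound says that the range of the first covariate can offset each of the others. Put $\delta=(1-\bar b)/6$ and $B=4\delta^{-4}$, and fix $\kappa\in(0,1]$.

**Assumption 4** (Slope). *There is a set $\mathcal A_0$ with $\mathbb P(A_i\notin\mathcal A_0)\le\epsilon/(8B)$ such that, for $a\in\mathcal A_0$ and $-k\le t<t'\le k$,*

$$\int\big[H(t';a,a')-H(t;a,a')\big]G(da')\ge\kappa(t'-t).$$

This holds for some $\kappa>0$ whenever $\partial_tH$ is positive and continuous in $t$. Let $\Theta$ be the class of all structures satisfying (4) and Assumptions 1–4 with given $(\epsilon,\kappa,\bar b)$.

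Fix a coordinate $r\ge2$. For each candidate value $b$ of $\beta_r$, Section 4.5 constructs a comparison, with population and sample values $v(b)$ and $\hat v(b)$. Let $b_1,\dots,b_N$ be the midpoints of $N=n$ equal subintervals of $[-\bar b,\bar b]$, and set

$$\hat\beta_r=-\bar b+\frac{2\bar b}N\,\#\{l:\hat v(b_l)>0\}. \tag{5}$$

This estimator uses neither $p_n$ nor $\kappa$. Let $R_n$ be the minimax mean absolute error for $\beta_r$ over $\Theta$, among all estimators that may use $p_n$.

**Theorem 3 (Dimension-Free Rate).** *There are constants $c,C>0$, depending only on $(\epsilon,\kappa,\bar b,k)$, such that for all $n\ge3$ and all $p_n$:*

*(i) $\sup_\Theta\mathbb E|\hat\beta_r-\beta_r|\le Cd_n^{-1/2}$.*

*(ii) If $\mathcal X_r=\{0,1\}$, $\epsilon\le1/16$ and $\kappa\le1/(8k)$, then $R_n\ge c\,(\log n)^{-3/2}(d_n+\log n)^{-1/2}$.*

In dense networks the rate is thus $n^{-1/2}$ up to logarithms. The rate $n^{-1}$ of Graham's additive model cannot be attained over $\Theta$.

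## 3 Normalization and Observational Equivalence

Since $H$ is unknown, an increasing bijection of the real line can be moved between $w$ and $H$. The unit coefficients in (4) and in Corollary 1(ii) therefore only choose units, given that distance in the first covariate discourages links.

The type $A_i$ can also be recoded, and the recoding may depend on $X_i$. Two equivalent structures may then disagree about which individuals have the same unobserved type. The next lemma shows that they can still be placed on one population. It is a version with covariates of the uniqueness theorem for graph limits (Borgs, Chayes and Lovász, 2010).

**Lemma 1** (Common Population). *Let two structures satisfying Assumption 1 be observationally equivalent. Then there is a law $\rho$ of $(X,A,\tilde A)$ under which $(X,A)\sim\mu$, $(X,\tilde A)\sim\tilde\mu$, and $P=\tilde P$ holds $\rho\otimes\rho$-a.e.*

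*Proof.* Take $p_n=1$. The infinite array $\mathcal O=(X_i,D_{ij})_{i,j\in\mathbb N}$ has the same law under both structures.

Let $\mathsf P$ be the operator on $L^2(\mu)$ with kernel $P$. For $l\ge2$, count the self-avoiding paths of length $l$ from individual 1 to individual 2 among the first $n$ individuals, and divide by $n^{l-1}$. Paths with disjoint interiors are independent given $(\xi_1,\xi_2)$. Hence this statistic converges in $L^2$ to the kernel of $\mathsf P^l$ at $(\xi_1,\xi_2)$.

The operator $\mathsf P$ is self-adjoint and Hilbert–Schmidt, with norm at most one. So $\mathsf P-\mathsf P(I-\mathsf P^2)^q\to\mathsf P$ in Hilbert–Schmidt norm as $q\to\infty$. These polynomials contain only powers $l\ge3$. Thus $P(\xi_1,\xi_2)$ is an iterated $L^2$ limit of statistics of $\mathcal O$ that do not depend on the structure.

Given $\mathcal O$, draw $(A_i)$ and $(\tilde A_i)$ independently from their conditional laws under the two structures. Then $P(\xi_1,\xi_2)=\tilde P(\tilde\xi_1,\tilde\xi_2)$ almost surely. The construction is invariant under finite permutations, so $(X_i,A_i,\tilde A_i)_i$ is exchangeable. By de Finetti's theorem it is i.i.d. given a random measure $\rho$. The law of large numbers shows that $\rho$ almost surely has marginals $\mu$ and $\tilde\mu$. Also $\mathbb E[(\rho\otimes\rho)(P\ne\tilde P)]=0$. Almost every realization of $\rho$ therefore has the required properties. □

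## 4 Proof of Main Results

### 4.1 Necessity of an Ordinal Potential

The idea is to pair the hidden subpopulation of one structure with that of the other.

Take $\rho$ from Lemma 1, with conditional laws $Q(da\mid x,\tilde a)$ and $\tilde Q(d\tilde a\mid x,a)$. Define

$$\begin{aligned}\rho_1(dx,da,d\tilde a)&=\nu(dx)\,\tilde G(d\tilde a)\,Q(da\mid x,\tilde a),\\ \rho_2(dy,da',d\tilde a')&=\nu(dy)\,G(da')\,\tilde Q(d\tilde a'\mid y,a').\end{aligned}$$

Assumption 3 gives $\rho_1\le\rho/\tilde\epsilon$ and $\rho_2\le\rho/\epsilon$. Hence

$$H(w(x,y);a,a')=\tilde H(\tilde w(x,y);\tilde a,\tilde a')\qquad\rho_1\otimes\rho_2\text{-a.e.} \tag{6}$$

Take conditional expectations given $(x,y)$. The conditional law of $(a,a')$ depends only on $x$, and that of $(\tilde a,\tilde a')$ depends only on $y$. We obtain (3) with

$$\begin{aligned}\alpha(t,x)&=\iiint H(t;a,a')\,Q(da\mid x,\tilde a)\,\tilde G(d\tilde a)\,G(da'),\\ \tilde\alpha(t,y)&=\iiint\tilde H(t;\tilde a,\tilde a')\,\tilde Q(d\tilde a'\mid y,a')\,G(da')\,\tilde G(d\tilde a).\end{aligned}$$

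Both functions are strictly increasing in $t$ by Assumption 2.

### 4.2 Sufficiency of an Ordinal Potential

Suppose (3) holds, and let $\ell$ be the logistic distribution function. Draw $X_i\sim\nu$, and assign each individual to class 1 or class 2 by an independent fair coin. Let the linking probability be:

- $\ell(w(x,y))$ within class 1;
- $\ell(\tilde w(x,y))$ within class 2;
- $\ell(\Pi(x,y))$ between a member of class 2 at $x$ and a member of class 1 at $y$.

Take $\mathcal A=\mathcal X\cup\{*\}$, with $A_i=*$ in class 1 and $A_i=X_i$ in class 2. Set

$$H(t;*,*)=\ell(t),\qquad H(t;x,*)=H(t;*,x)=\ell(\alpha(t,x)),$$

$$H(t;x,x')=\ell\big(t-w(x,x')+\tilde w(x,x')\big).$$

This structure has index $w$ and generates the network above. It satisfies Assumptions 1–3, with $\epsilon=1/2$ and $G$ the point mass at $*$.

Now exchange the two classes, and exchange $(w,\alpha)$ with $(\tilde w,\tilde\alpha)$. By (3), the resulting structure generates the same network, and its index is $\tilde w$. This proves Theorem 1. □

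### 4.3 Identification of the Homophily Function

Consider the tetrads $(x,x',y,y')$ for which

$$\begin{aligned}w(x,y)&>w(x,y'),&\tilde w(x,y')&\ge\tilde w(x',y'),\\ w(x',y')&>w(x',y),&\tilde w(x',y)&\ge\tilde w(x,y).\end{aligned} \tag{7}$$

By (3), almost every such tetrad satisfies

$$\Pi(x,y)>\Pi(x,y')\ge\Pi(x',y')>\Pi(x',y)\ge\Pi(x,y),$$

which is impossible. So the set (7) is $\nu^{\otimes4}$-null. Since $\nu$ has full support, the set has empty interior.

Call a tetrad *balanced* if $w(x,y)=w(x',y')=:w^+$ and $w(x,y')=w(x',y)=:w^-$, and likewise for $\tilde w$. By continuity, exchanging $y$ and $y'$ if necessary, every balanced tetrad satisfies

$$(w^+-w^-)(\tilde w^+-\tilde w^-)\ge0. \tag{8}$$

For part (i) of Corollary 1, take $y=x$ and $y'=x'$.

For part (ii), take $z,z'\ge0$ and

$$x=(0,s),\quad y=(z,s),\quad x'=(z+z',s'),\quad y'=(z',s').$$

Then (8) reads $(z'-z-\omega(s,s'))(z'-z-\tilde\omega(s,s'))\ge0$. As $z'-z$ ranges over $\mathbb R$, this forces $\omega(s,s')=\tilde\omega(s,s')$.

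For part (iii), take $x=0$, $y=u$, $y'=u'$ and $x'=u+u'$. Both $\omega$ and $\tilde\omega$ are even, so the tetrad is balanced. By (8), $\omega(u)>\omega(u')$ implies $\tilde\omega(u)\ge\tilde\omega(u')$.

Suppose equality held. Then $\tilde\omega$ would be constant on the open set $\{\omega(u')<\omega<\omega(u)\}$. By the intermediate value theorem, this set contains points $u_1,u_2$ with $\omega(u_1)>\omega(u_2)$. The tetrad built from $(u_1,u_2)$ would be an interior point of (7), a contradiction. Hence $\omega(u)>\omega(u')$ implies $\tilde\omega(u)>\tilde\omega(u')$. Exchanging the structures gives the converse. □

### 4.4 The Value of the Game

Let $g^*=d(\nu\otimes G)/d\mu$. Then

$$0\le g^*\le1/\epsilon,\qquad\int g^*d\mu=\int g^*m\,d\mu=1,\qquad Tg^*=m\tau\quad\mu\text{-a.e.}$$

Either player can use $g^*$, and $T$ is self-adjoint. Therefore

$$\inf_{f\in\mathcal G}\langle f,m\tau\rangle\ \le\ v\ \le\ \sup_{g\in\mathcal G}\langle g^*,Tg\rangle=\sup_{g\in\mathcal G}\langle g,m\tau\rangle. \tag{9}$$

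The set $\mathcal G$ is convex and weakly compact, so $\langle\cdot,m\tau\rangle$ attains every value between these bounds. This gives the representation in Theorem 2(i). Identification of $v$ follows from Lemma 2 in Appendix A, which expresses $v$ as a limit of linear combinations of observable moments.

For part (ii), write $M_{ij}=K(X_i,X_j)D_{ij}$ with $M_{ii}=0$, and let subscripts denote evaluation at $\xi_i$. Define

$$\bar g=\frac1n\sum_jg_j^*m_j,\qquad e_i=\frac1n\sum_jg_j^*\,(M_{ij}-p_nm_i\tau_im_j).$$

Given $\xi_i$, the terms of $e_i$ with $j\ne i$ are independent with mean zero, and the term with $j=i$ is constant. We have $\mathbb E(g^*_j)^2\le1/\epsilon$, $\mathbb E(g_j^*m_j)^2\le B/\epsilon$ and $B\ge1$. So each term has second moment at most

$$2p_nB^2/\epsilon+2p_n^2B^3/\epsilon\le4p_nB^3/\epsilon.$$

Hence $\mathbb Ee_i^2\le4p_nB^3/(\epsilon n)$. Chebyshev's inequality also gives $\mathbb P(\bar g<1/2)\le4B/(\epsilon n)$.

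If $\bar g\ge1/2$, the vector $g^\dagger=(g_j^*/\bar g)_j$ belongs to $\mathcal G_n$. For every $f\in\mathcal G_n$ we then have

$$\Big|\frac{f^\top Mg^\dagger}{n^2}-\frac{p_n}n\sum_if_im_i\tau_i\Big|=\Big|\frac1{n\bar g}\sum_if_ie_i\Big|\le\frac4{\epsilon n}\sum_i|e_i|.$$

The right side exceeds $p_nt$ with probability at most $64B^3/(\epsilon^3d_nt^2)$. Since $M$ is symmetric, we can repeat (9) with $g^\dagger$ in place of $g^*$. Adding the two failure probabilities proves part (ii). □

### 4.5 Estimation of the Homophily Parameter

Fix $b\in[-\bar b,\bar b]$, with positive and negative parts $b^+$ and $b^-$. We first construct the comparison in coordinates $(1,r)$.

Let $c_1,s_1$ be independent and uniform on $[0,\delta]$. If $\mathcal X_r=[0,1]$, let $c_r,s_r$ be two further independent uniform variables on $[0,\delta]$, and set $\Delta=1/2$. If $\mathcal X_r=\{0,1\}$, set $c_r=s_r=0$ and $\Delta=1$. Put

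$$c=(c_1,c_r),\qquad U=(s_1+b^+\Delta,\ s_r),\qquad V=(s_1+b^-\Delta,\ s_r+\Delta).$$

With independent fair bits $\iota_1,\iota_2$, let

$$\begin{aligned}X^\circ&=c+\iota_1U+\iota_2V,\\ Y^+&=c+(1-\iota_1)U+\iota_2V,\\ Y^-&=c+\iota_1U+(1-\iota_2)V.\end{aligned}$$

Thus $X^\circ$ is a random vertex of a parallelogram, and $Y^\pm$ are its two neighbors. The vertices lie in the covariate space by the choice of $\delta$. In the remaining coordinates, give $X^\circ$ one uniform draw, and give $Y^+$ and $Y^-$ a second, common, uniform draw.

Each pair $(X^\circ,Y^\pm)$ is exchangeable. Given the bits, its continuous coordinates among $(1,r)$ are an affine image of the corresponding $(c,s)$ with determinant $\pm1$. So its density is at most $4\delta^{-4}=B$, and we have a comparison. By construction,

$$w(X^\circ,Y^+)-w(X^\circ,Y^-)=(\beta_r-b)\Delta.$$

Hence $\tau$ has the sign of $\beta_r-b$, and $|\tau|\ge\kappa|\beta_r-b|/2$ when $a\in\mathcal A_0$.

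For $f\in\mathcal G$ the weights $fm$ are at most $2B/\epsilon$, so they put mass at most $1/2$ outside $\mathcal A_0$. By Theorem 2(i),

$$\operatorname{sign}v(b)=\operatorname{sign}(\beta_r-b),\qquad|v(b)|\ge\kappa|\beta_r-b|/4. \tag{10}$$

The same conclusions hold for every sample average in Theorem 2(ii), provided at most a fraction $\epsilon/(4B)$ of the $A_i$ lie outside $\mathcal A_0$. By Chebyshev's inequality, this proviso fails with probability at most $8B/(\epsilon n)$. Apply Theorem 2(ii) with $t=\kappa|\beta_r-b|/8$. For $b\ne\beta_r$,

$$\mathbb P\big(\operatorname{sign}\hat v(b)\ne\operatorname{sign}(\beta_r-b)\big)\le\frac{C'}{d_n(\beta_r-b)^2}.$$

Let $E$ count the grid points at which $\mathbf 1\{\hat v(b_l)>0\}\ne\mathbf 1\{b_l<\beta_r\}$. Then $|\hat\beta_r-\beta_r|\le2\bar b(1+E)/N$. With $N=n$,

$$\mathbb E|\hat\beta_r-\beta_r|\le O(1/n)+\int_{\mathbb R}\min\Big\{1,\frac{C'}{d_nu^2}\Big\}du=O(d_n^{-1/2}).$$

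This proves Theorem 3(i). Part (ii) is proved in Appendix B. □

## 5 Extensions

### 5.1 Unknown Coupling of Fixed Effects

Additive separability gives cardinal information about $w$ without any distance covariate. Consider

$$H(t;a,a')=F\big(t+\phi(a,a')\big),$$

where $F$, $\phi$ and $\mathcal A$ are all unknown.

**Assumption 5** (Separable Model with Full Support). *The measure $\nu$ has full support in $\mathcal X$. The index $w$ is continuous, with $w(x,x)=0$. The distribution function $F$ is continuous and strictly increasing on $\mathbb R$. The function $\phi$ is symmetric and measurable. For every $a$, the variable $\phi(a,A^\circ)$ with $A^\circ\sim G$ has support $\mathbb R$.*

Let $\Lambda$ be the additive group generated by the values of $w$. It is dense in $\mathbb R$ unless all those values are integer multiples of one number.

**Theorem 4 (Sharp Identification with Unknown Coupling).** *In the separable model under Assumptions 1–3 and 5, the identified set for $(w,F)$ consists exactly of the pairs $(cw,F\circ\psi^{-1})$, where $c>0$ and $\psi$ is an increasing homeomorphism of $\mathbb R$ with*

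$$\psi(t+\lambda)=\psi(t)+c\lambda\qquad\text{for all }t\in\mathbb R,\ \lambda\in\Lambda. \tag{11}$$

*Thus $w$ is identified up to scale, and $F$ is identified up to location and scale if and only if $\Lambda$ is dense. In either case, equivalent structures on a common population agree, for almost every pair $ij$, on all counterfactual probabilities $F(w(x,y)+\phi(A_i,A_j))$.*

Similar periodic indeterminacies are known in transformation models (Ridder, 1990).

*Proof.* Take an equivalent structure and put $\psi=\tilde F^{-1}\circ F$. Draw $x,x',y,y'\sim\nu$, $A^\circ\sim G$ and $\tilde A^\circ\sim\tilde G$ independently. Give the individuals at $x,x'$ the common type $\tilde A^\circ$ in the second structure, and draw their types in the first structure from $Q$. Give the individuals at $y,y'$ the common type $A^\circ$ in the first structure, and draw their other types from $\tilde Q$.

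Each of the four cross pairs has law $\rho_1\otimes\rho_2$, so (6) applies to it. Let $I_{xy}$ be the value of $w+\phi$ for the pair at $(x,y)$. Almost surely,

$$\begin{aligned}I_{xy'}&=I_{xy}+w(x,y')-w(x,y),\\ \psi(I_{x'y'})&=\psi(I_{xy'})+\tilde w(x',y')-\tilde w(x,y'),\\ I_{x'y}&=I_{x'y'}+w(x',y)-w(x',y'),\\ \psi(I_{xy})&=\psi(I_{x'y})+\tilde w(x,y)-\tilde w(x',y).\end{aligned}$$

So $I_{xy}$ is a fixed point of a composition of four maps, which is jointly continuous in its argument and in $(x,x',y,y')$. By Assumption 5, $(x,x',y,y',I_{xy})$ has full support in $\mathcal X^4\times\mathbb R$. Hence the composition is the identity for every tetrad.

At $y=x$ and $y'=x'$, the composition is $h\circ h$, where

$$h(t)=\psi^{-1}\big(\psi(t+w(x,x'))-\tilde w(x,x')\big).$$

An increasing function with $h\circ h=\mathrm{id}$ is itself the identity. Therefore

$$\psi(t+w(x,x'))=\psi(t)+\tilde w(x,x')\qquad\text{for all }t,x,x'. \tag{12}$$

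It follows that $\psi(t+\lambda)-\psi(t)$ is a constant $\chi(\lambda)$ for every $\lambda\in\Lambda$. For $\lambda>0$, monotonicity gives $0<\chi(\lambda)/\lambda=\lim_{t\to\infty}\psi(t)/t$, which does not depend on $\lambda$. This proves (11) and $\tilde w=cw$. If $\Lambda=\{0\}$, both hold with $c=1$. By Lemma 1 and (12),

$$\tilde\phi(\tilde a,\tilde a')=\psi(\phi(a,a'))\qquad\rho\otimes\rho\text{-a.e.} \tag{13}$$

Equations (12) and (13) give the claim about counterfactuals.

Conversely, if $\psi$ satisfies (11), then $(cw,F\circ\psi^{-1},\psi\circ\phi)$ with the original types is an equivalent structure satisfying the assumptions. Finally, (11) says that $\psi(t)-ct$ is $\Lambda$-periodic. This forces $\psi$ to be affine exactly when $\Lambda$ is dense. □

### 5.2 Known Nonlinear Coupling

Now let $\mathcal A=\mathbb R$. Let $\phi$ be known, continuous, and strictly increasing and onto in each argument. In Gao's terminology, $\phi$ is *periodic translatable* if $\phi(g(a),g(a'))\equiv\phi(a,a')+e$ for some bijection $g$ and some $e>0$. It is *periodic homogeneous* if $\phi(g(a),g(a'))\equiv c\,\phi(a,a')$ for some bijection $g$ and some $c>1$.

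**Corollary 2.** *Under the assumptions of Theorem 4, with $\phi$ as above and $\Lambda$ dense, $(w,F)$ fails to be point identified if and only if $\phi$ is periodic translatable, or $\phi$ minus some constant is periodic homogeneous.*

*Proof.* By Theorem 4, an equivalent structure with a different $(w,F)$ has $\psi(t)=ct+e$ with $\psi\ne\mathrm{id}$. By continuity, (13) holds for every two points in the support of $(A,\tilde A)$. Taking the two points equal gives $\tilde A=g(A)$, where $g=\bar\phi^{-1}\circ\psi\circ\bar\phi$ and $\bar\phi(a)=\phi(a,a)$ is a homeomorphism. Assumptions 3 and 5 imply that $A$ has support $\mathbb R$, so

$$\phi(g(a),g(a'))=c\,\phi(a,a')+e\qquad\text{for all }a,a'.$$

If $c=1$, then $\phi$ is periodic translatable. If $c\ne1$, then $\phi-e/(1-c)$ is periodic homogeneous. In each case we replace $g$ by $g^{-1}$ if necessary.

Conversely, either property gives this identity with $\psi\ne\mathrm{id}$, and its diagonal shows that $g$ is a homeomorphism. The structure $(cw,F\circ\psi^{-1},g(A))$ is then equivalent to the original one and has a different $F$. □

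### 5.3 Sparse Networks

When $d_n$ is bounded, individual linking probabilities cannot be estimated, and Theorem 2(ii) is uninformative. The population value $v$ can nevertheless be recovered from counts of small forests.

**Theorem 5 (Sparsity Threshold).** *In the setting of Section 2.4, with $p_n$ known, $R_n\to0$ if*

$$\liminf_{n\to\infty}\frac{\log d_n}{\log n}\ge0. \tag{14}$$

*Under the conditions of Theorem 3(ii), (14) is also necessary.*

Sufficiency is proved in Appendix A and necessity in Appendix B.

## 6 Conclusion

Under overlap, identification of a monotone homophily index depends only on whether two candidate indexes form an ordinal potential game. No model of the unobserved heterogeneity is needed, and in the parametric setting its dimension does not affect the rate of our estimator.

The estimator requires a lower bound on the overlap, and the weights in Theorem 2 are not chosen by the researcher. We have not closed the logarithmic gap in Theorem 3, derived a limit distribution, or allowed for link externalities.

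## Appendix

### A Recovering the Value from Forests

For a finite forest $\mathsf F$ with nonnegative integers $e_u$ on its vertices, define the *forest moment*

$$\mathbb E\Big[\prod_{uu'\in\mathsf F}K(X_u,X_{u'})P(\xi_u,\xi_{u'})\prod_um(X_u)^{e_u}\Big].$$

It is identified, because each factor $P$ can be replaced by $D_{uu'}/p_n$. The link between tree moments and iterated averaging is familiar from Grebík and Rocha (2022). Moment estimation in sparse networks goes back to Bickel, Chen and Levina (2011).

**Lemma 2.** *Fix a comparison, $\epsilon$, and $\eta>0$. There is one finite linear combination of forest moments that is within $\eta$ of $v$ for every $(\mu,P)$ satisfying Assumption 3 with this $\epsilon$.*

*Proof.* Consider the expressions built from constants and $m$ by sums, products, $g\mapsto Tg$ and $g\mapsto\int g\,d\mu$. Each defines a function of $\xi$ that is bounded uniformly in $(\mu,P)$. Its integral is a linear combination of forest moments.

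Let $\mathcal L$ be the closure of these expressions under convergence that is uniform in $(\mu,P,\xi)$. It is closed under the same operations. By the Weierstrass theorem, it is also closed under composition with continuous functions. It suffices to show that $v\in\mathcal L$.

Let $s(g)=\int gm\,d\mu-1$. On the box $0\le f,g\le\Gamma$, define

$$\Phi(f,g)=\langle f,Tg\rangle+\lambda s(f)^2-\lambda s(g)^2,\qquad v_\lambda=\sup_g\inf_f\Phi(f,g).$$

Every $g$ in the box is within $\Gamma|s(g)|$ of $\mathcal G$ in supremum norm. Indeed, if $s(g)>0$ we rescale $g$. If $s(g)<0$ we mix it with the constant $\Gamma$, using $\Gamma\int m\,d\mu\ge2$. This adjustment changes the bilinear term by at most $B\Gamma^2|s(g)|$. Applying it to each player in turn gives

$$|v_\lambda-v|\le\sup_s\,(B\Gamma^2|s|-\lambda s^2)=B^2\Gamma^4/(4\lambda).$$

Start from $f_1=g_1=0$ and take $R$ projected gradient steps,

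$$\begin{aligned}f_{l+1}&=\big[f_l-R^{-1/2}(Tg_l+2\lambda s(f_l)m)\big]_0^\Gamma,\\ g_{l+1}&=\big[g_l+R^{-1/2}(Tf_l-2\lambda s(g_l)m)\big]_0^\Gamma,\end{aligned}$$

where the brackets denote truncation to $[0,\Gamma]$. All iterates belong to $\mathcal L$, and so does $\bar\Phi=R^{-1}\sum_{l\le R}\Phi(f_l,g_l)$.

We use the regret argument of Zinkevich (2003). The gradients are bounded by a constant $C_\lambda$ that does not depend on $(\mu,P)$. Truncation is a contraction in $L^2(\mu)$, and $\Phi$ is convex in $f$. So for every $f$ in the box,

$$\Phi(f_l,g_l)-\Phi(f,g_l)\le\frac{\sqrt R}2\big(\|f_l-f\|^2-\|f_{l+1}-f\|^2\big)+\frac{C_\lambda^2}{2\sqrt R}.$$

Averaging over $l$ and using concavity in $g$ gives $\bar\Phi\le v_\lambda+(\Gamma^2+C_\lambda^2)/(2\sqrt R)$. The same argument for the other player, with $\inf\sup\ge\sup\inf$, gives the matching lower bound. Letting $R\to\infty$ and then $\lambda\to\infty$ shows that $v\in\mathcal L$. □

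*Proof of sufficiency in Theorem 5.* Estimate a forest moment by replacing $P$ with $D/p_n$ and averaging over all injective placements of the forest. The estimator is unbiased, and disjoint placements are independent. A fraction $O(n^{-s})$ of pairs of placements share $s\ge1$ vertices, and such a pair shares at most $s-1$ edges. For a forest with $q$ vertices, the variance is therefore

$$O\Big(\sum_{s=1}^qn^{-s}p_n^{-(s-1)}\Big)=O\Big(\frac1n\sum_{s=1}^qd_n^{-(s-1)}\Big).$$

Under (14) this tends to zero uniformly over $\Theta$.

Now hold the grid size $N$ in (5) fixed. By Lemma 2, we can estimate all the $v(b_l)$ to within $\kappa\bar b/(8N)$, with probability tending to one uniformly over $\Theta$. By (10), at most one estimated sign is then wrong. Using these estimates in (5) gives $\limsup_nR_n\le4\bar b/N$. Since $N$ is arbitrary, $R_n\to0$. □

### B Lower Bounds

We use an information-percolation bound of the kind developed by Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020), and prove the version we need.

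**Lemma 3.** *Each vertex $u$ of a finite graph carries a sign $\sigma_u$. Some signs are fixed, and the rest are independent and uniform. Given the signs, the edges $e$ carry independent Bernoulli variables $Y_e$, with mean $r_e^+$ or $r_e^-$ according to the product of the signs at the ends of $e$. Suppose that $q\le1$ and*

$$(r_e^+-r_e^-)^2\le4q\,r(1-r)\qquad\text{for all }r\text{ between }r_e^-\text{ and }r_e^+.$$

*Retain each edge independently with probability $q$. Then $\mathbb E[\mathbb E(\sigma_u\sigma_{u'}\mid Y)^2]$ is at most the probability that retained edges connect $u$ to $u'$ or to a vertex with a fixed sign.*

*Proof.* One edge at a time, replace $Y_e$ by a signal that reveals the product of the signs on $e$ with probability $q$, and otherwise reveals nothing.

Condition on all the other observations. Let $\varrho$ be the probability that this product is $+1$. Let $\Delta$ be the difference between the conditional means of $\sigma_u\sigma_{u'}$ at its two values. Then $\mathbb E(\sigma_u\sigma_{u'}\mid Y_e)$ has variance

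$$\frac{\Delta^2\varrho^2(1-\varrho)^2(r_e^+-r_e^-)^2}{\operatorname{Var}Y_e}\le q\Delta^2\varrho(1-\varrho).$$

The right side is the variance under the new signal. So no replacement decreases the quantity to be bounded.

After all replacements, suppose the component of $u$ contains neither $u'$ nor a fixed sign. Flipping all the signs in that component shows that the conditional mean is zero. □

**Two networks.** Let $X\sim\nu$, $Z=X_1$ and $S=2X_r-1$. For an integer $L\ge1$, put

$$J=4L+1,\qquad\theta=\frac1{4\sqrt L},\qquad\gamma=\min\Big\{\frac1{14},\frac{\bar b}k\Big\}\cdot\min\big\{1,\sqrt{J/d_n}\big\}.$$

Independently of $X$, give each individual i.i.d. variables $\eta_1,\zeta_1,\dots,\eta_L,\zeta_L$ with density $\cos^2(\pi u/2)$ on $[-1,1]$. Set $\zeta_0=\theta S$ and $a_l=\zeta_{l-1}-\zeta_l$. With primes denoting the partner, define for $\iota\in\{0,1\}$

$$P_\iota=\frac12-\frac{|Z-Z'|}{8k}+\frac\gamma J\Big\{\sum_{l=1}^L(\eta_la_l'+\eta_l'a_l)+\iota\,\zeta_L\zeta_L'\Big\}. \tag{15}$$

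**Both belong to $\Theta$.** Let $\tilde\eta_l=\eta_l-\iota\theta S$ and $A=(\tilde\eta_l,a_l)_{l\le L}$. Write $\bar a=\sum_la_l=\theta S-\zeta_L$. Since $SS'=1-2|X_r-X_r'|$, the braces in (15) equal

$$\phi_\iota(A,A')-2\iota\theta^2|X_r-X_r'|,\qquad\phi_\iota=\sum_l(\tilde\eta_la_l'+\tilde\eta_l'a_l)+\iota(\bar a\bar a'+\theta^2).$$

On the support of $A$ we have $|\phi_\iota|\le7L$, and so $|8k\gamma\phi_\iota/J|\le k$. Let $F$ be a strictly increasing distribution function equal to $\frac12+\frac t{8k}$ on $[-2k,2k]$. Then $P_\iota=F(w+8k\gamma\phi_\iota/J)$, where $w$ has the form (4) with

$$\beta_r=\iota\,\frac{k\gamma}{JL} \tag{16}$$

and all other $\beta$'s zero. Assumption 4 holds with $\kappa=1/(8k)$.

For overlap, note that $A$ is a fixed invertible linear function of $(\eta_l-\iota\theta S,\ \zeta_l-\theta S)_{l\le L}$. The laws of this vector given $S=1$ and $S=-1$ are product measures that differ by a shift of $2\theta$ in at most $2L$ coordinates. The derivative of $\cos(\pi u/2)$ has squared $L^2[-1,1]$ norm $\pi^2/4$. So each shifted coordinate has Hellinger affinity at least $1-\pi^2\theta^2/2$, and the products have affinity at least $1-\pi^2/16$. The two laws therefore share mass at least $\frac12(1-\pi^2/16)^2>1/16$. This gives Assumption 3.

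**The two laws are close.** Relabel the variables of individual $i$ as

$$(y_{i,0},y_{i,1},\dots,y_{i,2L})=(\zeta_0,\eta_1,\zeta_1,\dots,\eta_L,\zeta_L).$$

The braces in (15) are a sum of $J$ terms. There are $4L$ ordinary terms $\pm y_{i,l}y_{j,l'}$ with $|l-l'|=1$, and one special term $\iota\,y_{i,2L}y_{j,2L}$.

Assign to each dyad one of these terms, uniformly and independently, and form its link with probability

$$p_n\Big(\frac12-\frac{|Z_i-Z_j|}{8k}+\gamma\times\text{assigned term}\Big)\in\Big[\frac{p_n}4,\frac{5p_n}8\Big].$$

This reproduces the law of the network. Reveal the assignments and all the magnitudes $|y_{i,l}|$, which can only increase the Kullback–Leibler divergence. The signs of the $y_{i,l}$ with $l\ge1$ remain independent and uniform, and those with $l=0$ are fixed by $X$.

Each dyad is now an edge in a graph on the vertices $(i,l)$. Lemma 3 applies with $q=11p_n\gamma^2$. Put

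$$z=2nq/J=22d_n\gamma^2/J\le1/4.$$

Apply the chain rule to the divergence of the law with $\iota=1$ from the law with $\iota=0$, listing the ordinary dyads first. They contribute zero. Bound each remaining Bernoulli divergence by the $\chi^2$ divergence. A special dyad $ij$ then contributes at most

$$q\,\mathbb E_1\big[\mathbb E_1(\sigma_{i,2L}\sigma_{j,2L}\mid\text{earlier observations})^2\big].$$

We bound the expectation by Lemma 3 and average over the assignments of the other dyads. Every vertex has at most $2n$ potential neighbors. A given self-avoiding path with $s$ edges is assigned and retained with probability at most $(q/J)^s$. This includes paths that use one dyad twice, which have probability zero. A path from level $2L$ to level $0$ has at least $2L$ edges. The connection probability is therefore at most

$$\sum_{s\ge1}(2n)^{s-1}(q/J)^s+z^{2L}\le\frac zn+z^{2L}.$$

Each dyad is special with probability $1/J$, so

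$$\mathrm{KL}\le\frac{n^2q}{2J}\Big(\frac zn+z^{2L}\Big)=\frac{z^2+nz^{2L+1}}4.$$

If $nz^{2L}\le1$, this is below $1/8$, and Pinsker's inequality bounds the total variation distance by $1/4$. Le Cam's two-point inequality and (16) then give

$$R_n\ge\frac38\cdot\frac{k\gamma}{JL}. \tag{17}$$

**Choice of $L$.** With $L=\lceil\log n\rceil$ we have $nz^{2L}\le1$. The right side of (17) is then of order $L^{-3/2}(d_n+L)^{-1/2}$, which proves Theorem 3(ii).

If (14) fails, then $d_n\le n^{-s}$ along a subsequence, for some $s>0$. Take $L=\lceil1/s\rceil$. Along that subsequence $z\le d_n$, so $nz^{2L}\le1$, and the right side of (17) is a positive constant. This proves necessity in Theorem 5. □
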